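# Finding Backdoor Keys in Honest Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldwasser, Kim, Vaikuntanathan and Zamir (FOCS 2022) showed that whoever supplies the random coins of the Random Fourier Features (RFF) algorithm can plant a key in them. The key is a single sparse perturbation that reverses the prediction, whichever output layer is trained later and whichever input it is added to. The tampering is undetectable if lattice problems are hard. We determine how much of this power can be had against auditors with unlimited computation.

- First, we show that *honestly sampled features already contain such keys*, and that they can be found efficiently. In dimension $d$, our key has $k\le d^{1/5}$ nonzero coordinates and length $O(\sqrt{\log d})$. It reverses any given prediction of normalized margin $\mu\gg1/\sqrt{k\log d}$ with probability tending to one. It is computed from the first layer alone, with no tampering and no hardness assumption.
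- Second, we show that this is optimal. No statistically undetectable tampering improves the margin or the length by more than a constant factor. For $\mu\le1/\sqrt{\log d}$, the best failure probability is $\exp(-\Theta(\mu^2k\log d))$, up to constant prefactors.

A second construction, with dense keys, reaches margin $\tilde O(d^{-1/2})$. For networks of near-linear width, an undetectable key for any polynomially smaller margin implies that worst-case lattice problems are hard.

## 1 Introduction

A client who outsources part of a learning task must decide which parts of the result to trust. Goldwasser, Kim, Vaikuntanathan and Zamir [GKVZ22] showed that even the random initialization is suspect. They replace the Gaussian first layer of an RFF network [RR07] by a pseudorandom one. The new layer comes with a short vector $z$ such that adding $z$ to an input nearly negates every feature.

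An example shows what is special about such a key. A lender obtains a feature layer from a vendor and trains its own output layer, or *head*, on confidential records. The vendor never sees the head. It nonetheless advertises one fixed edit that turns a rejected application into an accepted one. RFF networks are fragile, so a random edit might succeed half of the time. But an applicant has a single attempt, and the vendor is selling reliability. Remark 6.1 of [GKVZ22] identifies this as the value of the planted key.

Suppose now that the lender adopts the remedy discussed in [GKVZ22]: the coins come from a trusted source, and the vendor's computation is verified. The feature layer is then exactly Gaussian. Can the vendor still make good on its offer? We show that it can, provided only that it has seen the layer.

### 1.1 Our Contributions in Brief

**Keys without planting.** We give an efficient algorithm that reads an honest first layer and outputs a key. The head may depend on that layer in any way, and may even be chosen by an unbounded defender who knows our algorithm. The table compares the guarantees at negligible failure probability.

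| | First layer | Assumption | Sparsity | Length | Margin |
|---|---|---|---|---|---|
| [GKVZ22] | tampered | lattices | $d^{\varepsilon}$ | $2d^{\varepsilon/2}$ | any $1/\mathrm{poly}(d)$ |
| Theorem 5.1 | honest | none | $\omega(\log d)\le k\le d^{1/5}$ | $O(\sqrt{\log d})$ | $\omega(1/\sqrt k)$ |
| Theorem A.1 | honest | none | $d$ | $O(\sqrt{\log d})$ | $\omega(\log d/\sqrt d)$ |

**Matching lower bounds.** Our sparse keys have optimal margin and length among all statistically undetectable schemes. This includes inefficient schemes that generate the layer and the key together. We also show that the arbitrarily small inverse-polynomial margins of [GKVZ22] require lattice hardness.

**What planting still provides.** Besides handling smaller margins, the planted key has three advantages over ours.

1. It works for all heads and inputs at once. Ours works with high probability for each head and input chosen without sight of the key.
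2. It preserves the magnitude of the score, whereas ours shrinks it. We therefore need the head to have no additive offset, as is the case for the RFF classifier of [GKVZ22].
3. It is secret. Anyone who sees the first layer can run our algorithm.

The first two differences are unavoidable under statistical undetectability (Remark 6.4). The third is inherent in computing a key from the layer alone.

**Takeaways.** Certified randomness ensures that an RFF model is honest, but it does not rule out a reliable, reusable trigger. Conversely, a party who holds such a trigger need not have tampered with the model.

## 2 Our Results and Techniques

An RFF network of width $m$ computes the sign of $f_w(x)=\langle w,\Phi(x)\rangle$, where $\Phi(x)_i=\cos(2\pi(\langle g_i,x\rangle+b_i))$. Its *margin* at $x$ is $|f_w(x)|/(\sqrt m\,\|w\|)$.

### 2.1 Keys from Honest Randomness

**Theorem 2.1 (Informal).** *From an honest first layer of polynomial width, one can efficiently sample a $k$-sparse key of length at most $\sqrt{\log m}$. It fails on a prediction of margin $\mu$ with probability $O(\exp(-\Omega(\min\{\mu^2k\log d,\,k\})))$.*

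An honest layer has no short sparse vector that negates most features. We settle for a key that nearly randomizes each feature, but leaves it a correlation $-p$ with its old value. Then
$$f_w(x+z)=-p\,f_w(x)+\text{noise}.$$
A classifier ignores the scale of its score. So if the noise is $O(\|w\|)$, a correlation $p\gg1/(\mu\sqrt m)$ is enough.

Half of the coordinates of our key are chosen at random, and they scramble the phases. Each remaining coordinate is selected from about $d/k$ candidates so as to push the scrambled phases towards $\pi$. Together the selections give $p\approx\sqrt{k\log d/m}$.

The difficulty is the noise. The head is chosen after the layer, and once the layer is fixed, all $m$ phases are determined by about $k\log d$ random bits. They are far from independent, yet we need a subgaussian bound in every direction. We bound the indicator of a large deviation by an elementary symmetric polynomial and remove the head by Cauchy–Schwarz. What remains is a calculation about two independent keys, in which we can average over the layer and regain independence.

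### 2.2 Limits of Undetectable Keys

**Theorem 2.2 (Informal).** *For $k\le d^{1/5}$, a statistically undetectable $k$-sparse key of polynomial length is no more reliable than a coin toss at margin $o(1/\sqrt{k\log d})$. Even at constant margin, it must have length $\Omega(\sqrt{\log d})$.*

There are only $d^{O(k)}$ essentially different keys, so none has correlation below $-O(\sqrt{k\log d/m})$. A random component in the head drowns a signal of that size.

**Theorem 2.3 (Informal).** *Let $d\log d\le m\le d\cdot\mathrm{polylog}(d)$, and allow dense keys. Keys for margin $d^{-1/2+\varepsilon}$ can be found in honest layers. Computationally undetectable keys for margin $d^{-1/2-\varepsilon}$ exist only if the closest vector problem is hard to approximate within $d^{\varepsilon-o(1)}$.*

The first half is Theorem A.1 and the second is Theorem 6.5. For $k>d^{1/5}$, our bounds on the margin threshold for honest layers differ by a factor $O(\sqrt{\log d})$. We do not close this gap.

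### 2.3 Related Work

**Undetectable backdoors.** The key of [GKVZ22] rests on Continuous LWE [BRST21], whose hardness was later derived from LWE [GVV22]. Collins et al. [CCD+26] implement the construction and report that a random key reverses about half of the predictions. Other white-box constructions use obfuscation [KKO+24] or Sparse PCA [CPP+26]. All of these alter the model.

**Comparison to [BRV26].** Bogdanov, Rosen and Vafa construct statistically undetectable backdoors in networks with a compressing Gaussian first layer. Their key is planted, produces near-collisions, and is hard for others to find. They also observe, crediting Christ and Gunn, that the key of [GKVZ22] gives no advantage under their measure of strength. We study expanding layers, and we ask for one perturbation that reverses the predictions of an unknown head.

**Universal perturbations.** Input-independent perturbations were discovered empirically [MFFF17]. There are variants that need no data [MGB17] or that survive downstream training [BD22]. Gradient attacks provably succeed on random networks [DS20, BCGT21], and [BCGT21] also obtains an input-independent direction. Those theorems concern a random head known to the attacker. Our head is arbitrary and unknown.

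**Sources of techniques.** Our selection rule is the likelihood encoder of information theory [SCP16]. Choosing one column per block is borrowed from sparse regression codes [VST14]. Passing to a planted model is a standard device for random constraint satisfaction problems [AC08], and it is used in [BRV26]. Tail bounds through elementary symmetric polynomials go back to [SSS95].

## 3 Preliminaries

**Notation.** Throughout, $d$ is sufficiently large and $d\le m\le d^{\kappa}$ for a fixed $\kappa\ge1$. The letters $c,C$ denote positive constants that may depend on $\kappa$ and may change between occurrences. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, and $Q(t)=\Pr[\mathcal N(0,1)\ge t]$. As in [GKVZ22], algorithms operate on real numbers.

### 3.1 Random Fourier Features

A *layer* is a pair $(G,b)\in\mathbb R^{m\times d}\times[0,1]^m$. The rows of $G$ are $g_i$ and its columns are $g^j$. The layer is *honest* if all its entries are independent, those of $G$ standard Gaussian and those of $b$ uniform. The map $\Phi$, the score $f_w$ and the margin are as in Section 2.

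To calibrate the margin, let $F=\sum_j\alpha_jK(x_j,\cdot)$ be a fixed predictor for the kernel $K(x,y)=e^{-2\pi^2\|x-y\|^2}$. As $m\to\infty$, the margin of the corresponding head $w=\sum_j\alpha_j\Phi(x_j)$ tends to $|F(x)|/(\sqrt2\|F\|_K)$. So our margin is the usual kernel margin, up to a constant.

### 3.2 Probabilistic Facts

**Fact 3.1** ([DS01]). Let $N\ge n$. The largest singular value of an $N\times n$ standard Gaussian matrix exceeds $\sqrt N+\sqrt n+t$ with probability at most $e^{-t^2/2}$. The smallest is below $\sqrt N-\sqrt n-t$ with probability at most $e^{-t^2/2}$.

**Fact 3.2** ([Mau03]). Let $Z$ be the average of $D$ independent nonnegative variables with mean $1$ and second moment at most $V$. Then $\Pr[Z\le1-t]\le\exp(-Dt^2/2V)$.

**Fact 3.3** (Hermite expansion). Let $u,u'$ be jointly standard Gaussian with correlation $\varrho\in[0,1]$, and let $R$ be real and square-integrable. Then $0\le\mathbb E[R(u)R(u')]\le(\mathbb ER)^2+\varrho\,\mathbb ER^2$.

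**Fact 3.4** (from [DG03, Lemma 2.2]). Let $P$ project onto a uniformly random subspace of $\mathbb R^m$ of dimension $N\ge m/2$. For fixed $y\ne0$, we have $\Pr[\|Py\|\le t\|y\|]\le(3t)^N$.

## 4 Defining Backdoor Keys

The following definition isolates the property used in the lending example: the key is fixed without knowledge of the head or the input.

**Definition 4.1 (Key Scheme).** A *key scheme* of sparsity $k$ and length $r$ is a distribution over triples $(G,b,z)$, where $z\in\mathbb R^d$ is $k$-sparse and $\|z\|\le r$. A *challenger* is any randomized map from $(G,b)$ to a head $w\neq0$ and an input $x\in\mathbb R^d$. The *error at margin $\mu$* is the supremum over challengers of
$$\Pr\big[\,|f_w(x)|\ge\mu\sqrt m\,\|w\|\ \text{ and }\ f_w(x)\,f_w(x+z)\ge0\,\big].$$

**Definition 4.2 (Undetectability).** A scheme is *$\Delta$-undetectable* if $(G,b)$ is within total variation distance $\Delta$ of an honest layer. It is *computationally undetectable* if no polynomial-time algorithm distinguishes $(G,b)$ from an honest layer with non-negligible advantage.

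**Remark 4.3 (One key, many inputs).** Training a head by any method and then drawing a test point is a challenger. Hence negligible error means that, with overwhelming probability, a single key reverses all test points of margin at least $\mu$ outside a set of negligible mass. By a union bound, the key also handles polynomially many heads and inputs simultaneously. A $0$-undetectable scheme is white-box undetectable in the sense of [GKVZ22], with advantage zero.

In this language, the proof of [GKVZ22, Theorem 6.4] gives a computationally undetectable scheme with negligible error at any prescribed inverse-polynomial margin.

## 5 Sparse Keys from Honest Randomness

**Theorem 5.1.** *Let $k\le d^{1/5}$. There is an algorithm that reads $G$, performs $O(md)$ operations, and returns a $k$-sparse $z$ with $\|z\|\le\sqrt{\log m}$. On an honest layer, for every $\mu>0$, its error at margin $\mu$ is at most*
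$$C\exp\big(-c\min\{\mu^2k\log d,\ k\}\big).$$

### 5.1 Finding the Key

By adjusting the constants, we may assume that $k$ is even. Fix disjoint blocks $B_1,\dots,B_k\subseteq[d]$ of size $D=\lfloor d/k\rfloor$, and put
$$h=\frac k2,\qquad \rho=4\sqrt{\log m},\qquad \beta=\sqrt{\frac{\log d}{100\,m}},\qquad\lambda=\beta\sqrt h .$$
Note that $\lambda^2m=(k\log d)/200$ and $\lambda^4m=o(1)$.

> **Algorithm 1: Find-Sparse-Key$(G)$**
> 1. For each $\ell\le h$, choose $j_\ell\in B_\ell$ uniformly.
> 2. Set $v=h^{-1/2}\sum_{\ell\le h}g^{j_\ell}$, and $s=\sin(\rho v)$ coordinatewise.
> 3. For each $\ell>h$ independently, choose $j_\ell\in B_\ell$ with probability proportional to $\exp(\beta\langle g^{j_\ell},s\rangle)$.
> 4. Return $z=\frac1{2\pi\sqrt h}\big(\rho\sum_{\ell\le h}\mathbf e_{j_\ell}+\sum_{\ell>h}\mathbf e_{j_\ell}\big)$.

The key is $k$-sparse, and $\|z\|^2=(\rho^2+1)/4\pi^2\le\log m$. Write $J=(j_1,\dots,j_k)$ and $u=h^{-1/2}\sum_{\ell>h}g^{j_\ell}$. Adding $z$ to an input shifts the phase of feature $i$ by
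$$\theta_i=\rho v_i+u_i .$$

For the rest of this section, $\mathbb E$ refers to an experiment in which $J$ is *uniform and independent of $G$*. In it, the variables $v_i,u_i$ are independent standard Gaussians. Define
$$W_i=\exp(\lambda s_iu_i-\lambda^2s_i^2/2),\qquad W=\prod_{i=1}^mW_i,\qquad p=-\mathbb E[W_1\cos\theta_1].$$
Weighting by $W_i$ preserves the law of $v_i$ and shifts $u_i$ by $\lambda s_i$. In particular, $\mathbb EW=1$. We use three lemmas.

**Lemma 5.2 (Change of Measure).** *For any event $\mathcal A$ determined by $(G,J)$, its probability under Algorithm 1 is at most $e^{-k}+2\,\mathbb E[W\mathbf 1_{\mathcal A}]$.*

**Lemma 5.3 (Signal).** *We have $\lambda/4\le p\le\lambda$ and $\mathbb E[W_1\sin\theta_1]=0$.*

**Lemma 5.4 (Noise).** *Let $X$ be either $(\cos\theta_i+p)_{i\le m}$ or $(\sin\theta_i)_{i\le m}$. Let $a=a(G)\in\mathbb R^m$ be any function of $G$ with $\|a\|\le1$. For every even $n$ with $2\le n\le k/(10\kappa)$ and every $T>0$,*
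$$\mathbb E\big[W\,\mathbf 1\{|\langle a,X\rangle|\ge T\}\big]\le(C_0\sqrt n/T)^n,$$
*where $C_0$ is an absolute constant.*

We first derive the theorem from the lemmas.

*Proof of Theorem 5.1.* Fix $b$ and the challenger's coins, so that $w$ and $x$ are functions of $G$. Normalize $\|w\|=1$ and let $\phi_i=2\pi(\langle g_i,x\rangle+b_i)$. The addition formula for cosine gives
$$f_w(x+z)=-p\,f_w(x)+\sum_iw_i\cos\phi_i\,(\cos\theta_i+p)-\sum_iw_i\sin\phi_i\,\sin\theta_i .$$
Put $T=\mu\sqrt{k\log d}/120$. If the margin is at least $\mu$, Lemma 5.3 gives $p|f_w(x)|\ge\lambda\mu\sqrt m/4\ge2T$. So the key can fail only if one of the two sums has absolute value at least $T$. By Lemmas 5.2 and 5.4, the error is at most
$$e^{-k}+4(C_0\sqrt n/T)^n.$$
Take $n$ to be the largest even integer not exceeding $\min\{T^2/(eC_0)^2,\ k/(10\kappa)\}$. The error is then at most $e^{-k}+4e^{-n}$, a bound that also holds trivially when $n=0$. ∎

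### 5.2 The Change of Measure and the Signal

*Proof of Lemma 5.2.* For $\ell>h$ let
$$Z_\ell=\frac1D\sum_{j\in B_\ell}\exp\big(\beta\langle g^j,s\rangle-\beta^2\|s\|^2/2\big).$$
Given $G$, the algorithm chooses $J$ with probability exactly $D^{-k}\,W/\prod_{\ell>h}Z_\ell$.

In a run of the algorithm, $s$ is independent of the columns in the last $h$ blocks. Given $s$, the summands of $Z_\ell$ are independent, with mean $1$ and second moment $e^{\beta^2\|s\|^2}\le d^{1/100}$. By Fact 3.2, the probability that some $Z_\ell$ is below $1-1/k$ is at most
$$k\exp\big(-D/(2k^2d^{1/100})\big)\le k\exp(-d^{0.39}/4)\le e^{-k}.$$
Outside this event, $\prod_\ell Z_\ell\ge(1-1/k)^{k/2}\ge1/2$. ∎

We next record why the first half of the key scrambles the phases. Let $v,v'$ be jointly standard Gaussian scalars with correlation in $[0,1/2]$. The Fourier coefficient of $(\rho v,\rho v')\bmod2\pi$ at $(l,l')\in\mathbb Z^2$ has modulus at most $\exp(-\rho^2(l^2+l'^2)/4)=m^{-4(l^2+l'^2)}$. Summing over the nonzero frequencies shows that
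$$(\rho v,\rho v')\bmod 2\pi\ \text{ has density within }1\pm\epsilon\text{ of uniform},\qquad\epsilon=5m^{-4}.\tag{1}$$
The same then holds for each marginal.

*Proof of Lemma 5.3.* The map $(v_1,u_1)\mapsto(-v_1,-u_1)$ preserves $W_1$ and negates $\theta_1$. This gives the second claim.

Under the weight $W_1$, the phase $\theta_1$ is $\rho v_1+\lambda\sin(\rho v_1)$ plus an independent standard Gaussian. Let $\vartheta$ be uniform on the circle. By (1),
$$p=-e^{-1/2}\,\mathbb E\cos(\vartheta+\lambda\sin\vartheta)+O(\epsilon)=e^{-1/2}\lambda/2+O(\lambda^2+\epsilon).$$
The error term is $o(\lambda)$, and $e^{-1/2}/2\approx0.303$. ∎

### 5.3 Bounding the Noise for Every Head

Fix one of the two choices of $X$. Then $|X_i|\le2$, and $\mathbb E[W_iX_i]=0$ by the definition of $p$ and Lemma 5.3.

Let $J'$ be an independent copy of $J$. Primes denote quantities computed from $J'$ and the same $G$. Define the following functions of $(J,J')$:
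$$\alpha=\mathbb E_G[W_1X_1W_1'X_1'],\qquad\gamma=\mathbb E_G[W_1W_1'].$$

**Lemma 5.5 (Two Keys).** *For $n$ as in Lemma 5.4, $\ \mathbb E_{J,J'}[(m\alpha)^n\gamma^{m-n}]\le(5n)^n$.*

*Proof.* Suppose $J$ and $J'$ agree in $N_1$ of the first $h$ blocks and in $N_2$ of the others. Let $N=N_1+N_2$. For every integer $l\ge1$,
$$\Pr[N\ge l]\le(k/D)^l\le d^{-l/2}.\tag{2}$$
The pairs $(v_1,v_1')$ and $(u_1,u_1')$ are independent of each other. Their correlations are $N_1/h$ and $\varrho=N_2/h$, respectively. Integrating over the second pair gives
$$\gamma=\mathbb E_G\exp(\lambda^2\varrho\,s_1s_1').\tag{3}$$

*Case $N=0$.* The two keys use disjoint columns, so $\alpha=0$.

*Case $N_1>h/2$.* We have $|\alpha|\le4\gamma$, and $\gamma\le e^{\lambda^2}$ by (3). By (2), this case contributes at most
$$d^{-k/8}(4m)^ne^{\lambda^2m}=(4m)^nd^{-0.12k}\le1,$$
since $m\le d^\kappa$ and $n\le k/(10\kappa)$.

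*Case $N\ge1$ and $N_1\le h/2$.* Let $\alpha_0,\gamma_0$ be the values of $\alpha,\gamma$ when $\rho v_1,\rho v_1'$ are replaced by independent uniform phases $\vartheta,\vartheta'$. After this replacement, $s_1s_1'$ is symmetric and lies in $[-1,1]$, so (3) gives $\gamma_0\le e^{\lambda^4/2}$. By (1),
$$\gamma^{m-n}\le\big((1+\epsilon)e^{\lambda^4/2}\big)^m\le2,\qquad|\alpha-\alpha_0|\le4\epsilon\gamma_0\le8\epsilon.$$

Now $\alpha_0=\mathbb E[R(u_1)R(u_1')]$, where $R(u_1)=\mathbb E_\vartheta[W_1X_1]$. Since $\mathbb E[W_1X_1]=0$ under the original law, (1) gives $|\mathbb ER|\le2\epsilon$. Next write
$$R=\mathbb E_\vartheta[X_1]+\mathbb E_\vartheta[(W_1-1)X_1].$$
The first term equals $p$ or $0$. The second has $L^2$ norm at most $2(e^{\lambda^2}-1)^{1/2}\le3\lambda$. Thus $\mathbb ER^2\le16\lambda^2$, and Fact 3.3 yields
$$m|\alpha|\le16\varrho\lambda^2m+9\epsilon m=0.16\,N_2\log d+o(1)\le N\log d .$$
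By (2) and the inequality $t^n\le n!\,e^t$, this case contributes at most
$$2\sum_{l\ge1}d^{-l/2}(l\log d)^n\le2\cdot4^nn!\sum_{l\ge1}d^{-l/4}\le(4n)^n .$$
The lemma follows by adding the three cases. ∎

Let $e_n(y)=\sum_{|I|=n}\prod_{i\in I}y_i$ be the $n$th elementary symmetric polynomial. It contains no repeated variables, which lets us apply Lemma 5.5. The next lemma shows that it can stand in for the $n$th power of $\sum_iy_i$.

**Lemma 5.6.** *Let $n\ge2$ be even. Suppose $\|y\|\le2$ and $\max_i|y_i|\le2/\sqrt n$, and let $S=\sum_iy_i$. If $|S|\ge8\sqrt n$, then $e_n(y)\ge(|S|/2)^n/n!$. Otherwise $|e_n(y)|\le e^{10n}n^{-n/2}$.*

*Proof.* For the first claim we may assume $S>0$, because $n$ is even. We prove by induction that $je_j\ge(S/2)e_{j-1}>0$ for $1\le j\le n$. The case $j=1$ is clear.

Newton's identity states that $je_j=\sum_{l=1}^j(-1)^{l-1}P_l\,e_{j-l}$, where $P_l=\sum_iy_i^l$. For $l\ge2$ we have $|P_l|\le4(2/\sqrt n)^{l-2}$. The induction hypothesis gives $0<e_{j-l}\le(2n/S)^{l-1}e_{j-1}$. Hence
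$$je_j\ge e_{j-1}\Big(S-\frac{8n}S\sum_{l\ge2}\big(4\sqrt n/S\big)^{l-2}\Big)\ge e_{j-1}\Big(S-\frac{16n}S\Big)\ge\frac S2\,e_{j-1}.$$

For the second claim, let $\zeta\in\mathbb C$ with $|\zeta|=\sqrt n$. From $|1+\zeta y_i|^2\le\exp(2y_i\operatorname{Re}\zeta+ny_i^2)$ we get
$$\Big|\prod_i(1+\zeta y_i)\Big|\le\exp(\sqrt n|S|+2n)\le e^{10n}.$$
Cauchy's estimate for the coefficient of $\zeta^n$ finishes the proof. ∎

*Proof of Lemma 5.4.* We may assume $T\ge16\sqrt n$, since otherwise the bound is trivial for $C_0\ge16$.

Obtain $\bar a$ from $a$ by zeroing its $n$ entries of largest magnitude. Then $|\bar a_i|\le1/\sqrt n$ and $|\langle a-\bar a,X\rangle|\le2\sqrt n$. Apply Lemma 5.6 to $y_i=\bar a_iX_i$. If $|\langle a,X\rangle|\ge T$, then $|S|\ge T/2\ge8\sqrt n$. So, pointwise,
$$\frac{(T/4)^n}{n!}\,\mathbf 1\{|\langle a,X\rangle|\ge T\}\le e_n(y)+e^{10n}n^{-n/2}.\tag{4}$$

For $I\subseteq[m]$ of size $n$, put $M_I(G)=\mathbb E_J[W\prod_{i\in I}X_i]$. The vector $\bar a$ does not depend on $J$, and $\sum_I\prod_{i\in I}\bar a_i^2\le1/n!$. By Cauchy–Schwarz,
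$$\mathbb E_J[We_n(y)]=\sum_IM_I\prod_{i\in I}\bar a_i\le\Big(\frac1{n!}\sum_IM_I^2\Big)^{1/2}.$$
The right side no longer involves $a$. Since the rows of $G$ are independent and identically distributed, $\mathbb E_GM_I^2=\mathbb E_{J,J'}[\alpha^n\gamma^{m-n}]$. There are at most $m^n/n!$ sets $I$, so Jensen's inequality and Lemma 5.5 give
$$\mathbb E[We_n(y)]\le(5n)^{n/2}/n!.$$

Multiply (4) by $W$, take expectations, and use $\mathbb EW=1$ and $n!\le n^n$. We obtain
$$\mathbb E\big[W\,\mathbf 1\{|\langle a,X\rangle|\ge T\}\big]\le(4/T)^n\big((5n)^{n/2}+e^{10n}n^{n/2}\big)\le(C_0\sqrt n/T)^n.\qquad∎$$

## 6 Limits of Undetectable Keys

### 6.1 Statistical Undetectability

Fix $1\le k\le d$ and $r\ge1$, and put
$$\Lambda=\log(erm/k),\qquad\Gamma=41\sqrt{mk\Lambda}.$$
In this subsection we assume $\Gamma\le m/8$. This holds if $k\le d^{1/5}$ and $r\le\mathrm{poly}(d)$. It also holds for every $k$ if $m\ge d\log d$ and $r\le\mathrm{polylog}(d)$.

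**Theorem 6.1.** *Consider any $\Delta$-undetectable key scheme of sparsity $k$ and length $r$.*

1. *Its error at margin $\mu\le1/4$ is at least $\big(1-\Delta-O(1/m)\big)\,Q\big(C\mu\sqrt{k\Lambda}\big)-e^{-m/4}$.*
2. *If $r^2\le\frac1{2\pi^2}\log\frac m{2\Gamma}$, its error at margin $1/2$ is at least $1-\Delta-O(1/m)$.*

Together with Theorem 5.1, this gives the tight bounds stated in the introduction.

**Corollary 6.2.** *Let $k\le d^{1/5}$, $\sqrt{\log m}\le r\le d^\kappa$, $\Delta\le1/2$ and $\mu\le1/\sqrt{\log d}$. The least error at margin $\mu$ of a $\Delta$-undetectable scheme of sparsity $k$ and length $r$ lies between*
$$c\exp(-C\mu^2k\log d)\quad\text{and}\quad C\exp(-c\mu^2k\log d).$$
*Moreover, every $\Delta$-undetectable $k$-sparse scheme with error at most $1/3$ at margin $1/2$ has length $\Omega(\sqrt{\log m})$.*

Indeed, here $\Lambda=O(\log d)$, $\log(m/2\Gamma)=\Omega(\log m)$, and $Q(t)\ge ce^{-t^2}$. The term $e^{-m/4}$ is absorbed because $\mu^2k\log d\le k=o(m)$.

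The theorem rests on a sparse form of the uniform approximation bound of [RR07].

**Lemma 6.3.** *With probability $1-O(1/m)$, an honest layer satisfies, for all $k$-sparse $z$ with $\|z\|\le r$,*
$$\Big|\langle\Phi(0),\Phi(z)\rangle-\frac m2e^{-2\pi^2\|z\|^2}\Big|\le\Gamma,\qquad\Big|\|\Phi(z)\|^2-\frac m2\Big|\le\Gamma.\tag{5}$$

*Proof.* These vectors have a $\sqrt{k/m}$-net of size at most $(ed/k)^k(3r\sqrt{m/k})^k\le e^{3k\Lambda}$. At each net point, both quantities are sums of $m$ independent terms in $[-1,1]$, with the means shown in (5). By Hoeffding's inequality, all deviations on the net are at most $\sqrt{8mk\Lambda}$, except with probability $4e^{-k\Lambda}=O(1/m)$.

By Fact 3.1, $\|G\|\le3\sqrt m$ except with probability $e^{-m/2}$. In that case $\Phi$ is $6\pi\sqrt m$-Lipschitz. Since $\|\Phi\|\le\sqrt m$, moving to the nearest net point changes each quantity by at most $12\pi\sqrt{mk}$. For the first quantity the change is at most $6\pi\sqrt{mk}$, and its mean changes by at most $2\sqrt{mk}$. Finally, $\sqrt8+12\pi<41$. ∎

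*Proof of Theorem 6.1.* The scheme's layer satisfies (5) with probability at least $1-\Delta-O(1/m)$. Fix such a layer and any key $z$. Both challengers below use $x=0$.

For the first part, let $\hat u=\Phi(0)/\|\Phi(0)\|$. The challenger draws a standard Gaussian $\xi$ in $\hat u^\perp$ and sets
$$w=4\mu\hat u+\xi/\sqrt m.$$
Then $f_w(0)=4\mu\|\Phi(0)\|\ge2\mu\sqrt m$. Except with probability $e^{-m/4}$ we have $\|\xi\|^2\le3m$, so $\|w\|\le2$ and the margin is at least $\mu$.

Let $t=\langle\hat u,\Phi(z)\rangle$. The score $f_w(z)$ is Gaussian with mean $4\mu t$ and variance $(\|\Phi(z)\|^2-t^2)/m$. If $t\ge0$, the score is nonnegative with probability at least $1/2$. If $t<0$, then (5) gives $|t|\le2\Gamma/\sqrt m$, and the variance is at least $3/8-1/16>1/4$. In both cases the key fails with probability at least $Q(16\mu\Gamma/\sqrt m)$.

For the second part, take $w=\Phi(0)$, which has margin at least $1/2$. By (5), $f_w(z)\ge\frac m2e^{-2\pi^2r^2}-\Gamma\ge0$. ∎

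**Remark 6.4 (The other restrictions are necessary).** Suppose (5) holds. A challenger who sees $z$ can take $w=\Phi(0)+\Phi(z)$. This head has margin at least $1/8$ at $0$, and it has positive score at both $0$ and $z$. Likewise, no admissible key makes the offset score $\langle\Phi(0),\Phi(z)\rangle+m/4$ negative. So no statistically undetectable scheme in this range handles key-dependent heads or heads with offsets.

### 6.2 Computational Undetectability

Recall that $\mathrm{GapSVP}_\gamma$ asks whether the shortest nonzero vector of a lattice has length at most $t$ or more than $\gamma t$. The problem $\mathrm{GapCVP}_\gamma$ asks the same about the distance from a given point to the lattice.

**Theorem 6.5.** *Let $m\ge d\log d$, $1\le r\le d^\kappa$ and $d^{-\kappa}\le\mu\le1/\sqrt m$. Suppose a computationally undetectable key scheme of length $r$ has error at most $1/(4m)$ at margin $\mu$. Then, on lattices of rank $m$, neither $\mathrm{GapCVP}_{c/(\mu\sqrt m)}$ nor $\mathrm{GapSVP}_{c/(\mu m)}$ has a probabilistic polynomial-time algorithm. (Each assertion applies when its factor is at least $1$.)*

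In particular, keys for every inverse-polynomial margin, as in [GKVZ22], require GapSVP to be hard for every polynomial factor. The proof follows the usual embedding attack on noisy linear equations.

*Proof.* Let $M=\mu\sqrt m$ and $\sigma=M/r$. Let $P$ project onto the orthogonal complement of the column space of $G$. Define $By=(Py,\sigma y)$, and consider the lattice $B\mathbb Z^m$ with target point $B\mathbf 1/2$.

*Layers from the scheme.* The conditions $\|G\|\le3\sqrt m$ and $g_i\neq0$ for all $i$ are efficiently testable, so they hold with probability $1-o(1)$.

For each $i$, consider the two challengers that take $w=\mathbf e_i$ and choose $x$ so that feature $i$ has phase $\pm\arccos M$. Both have margin $\mu$. By a union bound, the key succeeds against all $2m$ challengers with probability at least $1/2-o(1)$. In that event, with $\theta_i=2\pi\langle g_i,z\rangle$,
$$M\cos\theta_i+\sqrt{1-M^2}\,|\sin\theta_i|<0\quad\text{for all }i.$$
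So $\theta_i$ is within $\arcsin M\le\pi M/2$ of an odd multiple of $\pi$. Hence some $y\in\mathbb Z^m$ with odd entries satisfies $\|y-2Gz\|\le M\sqrt m/2$. It follows that $\|y\|\le7r\sqrt m$ and $\|By\|\le8M\sqrt m$. The lattice therefore has a nonzero vector of length at most $8M\sqrt m$, and the target is within $4M\sqrt m$ of the lattice.

*Honest layers.* We claim that with probability $1-o(1)$, every nonzero $y\in\mathbb Z^m$ satisfies
$$\|By\|\ge c_1\min\{\|y\|,\sqrt m\},$$
for a small constant $c_1$. This is immediate when $\|y\|>\sqrt m/\sigma$. Group the remaining vectors by the least integer $l\ge0$ with $\|y\|\le2^l\sqrt m$. By a volume bound, group $l$ has at most $(7\cdot2^l)^m$ members. By Fact 3.4, each member violates the claim with probability at most $(6c_12^{-l})^{m-d}$. The total probability is at most
$$2\cdot7^m(6c_1)^{m-d}(2/\sigma)^d.$$
Since $(2/\sigma)^d=e^{O(d\log d)}=e^{O(m)}$, this is $o(1)$ for small $c_1$. So every nonzero lattice vector has length at least $c_1$, and the target is at distance at least $c_1\sqrt m/2$.

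An algorithm for either gap problem would thus distinguish the two kinds of layer with advantage $1/2-o(1)$. ∎

## Appendix A: Dense and Targeted Keys

The change of measure in Section 5 needs large blocks, and hence small $k$. Here we replace the selection of columns by one gradient step. This loses a factor $\sqrt{\log d}$ in the margin threshold. In return it works up to $k=d$, and it can aim at any vector $\varphi$ of phase shifts.

**Theorem A.1.** *Let $\log^4m\le k\le d$ and $0<\mu\le1$. Let $(G,b)$ be honest. Let $\varphi\in\mathbb R^m$, a unit head $w$ and an input $x$ be arbitrary functions of $(G,b)$, and put*
$$F=\sum_jw_j\cos\big(2\pi(\langle g_j,x\rangle+b_j)+\varphi_j\big).$$
*Given only $\mu$, $\varphi$ and the first $k$ columns of $G$, Algorithm 2 returns a $k$-sparse $z$ with $\|z\|\le2\sqrt{\log m}$ such that*
$$\Pr\big[\,|F|\ge\mu\sqrt m\ \text{ and }\ F\cdot f_w(x+z)\le0\,\big]\le Ce^{-c\mu\sqrt k}.$$

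The choice $\varphi=\pi\mathbf 1$ gives a key scheme with error $Ce^{-c\mu\sqrt k}$. The choice $\varphi=2\pi G(x^*-x)$ makes the unknown head classify $x+z$ as it classifies $x^*$. Here $x^*$ may be any point of margin at least $\mu$, however far from $x$.

### A.1 Formal Description and Analysis

Let $H$ consist of the first $k$ columns of $G$, with rows $h_j$. Let $q$ be the largest even integer at most $c_2\mu\sqrt k$, where $c_2\le1/128$ is a small constant. We may assume $q\ge2$, since otherwise the bound is trivial. Put
$$\tau=\frac1{100\sqrt q},\qquad\eta=\frac\tau{\sqrt{km}},\qquad A=\eta HH^{\top}.$$

> **Algorithm 2: Find-Dense-Key$(H,\varphi,\mu)$**
> 1. Sample $y_0\sim\mathcal N(0,\frac{16\log m}kI_k)$ and set $\vartheta=Hy_0-\varphi$.
> 2. Set $z=\frac1{2\pi}(y_0-\eta H^\top\sin\vartheta)$, padded with zeros.
> 3. Return $z$ if $\|z\|\le2\sqrt{\log m}$, and return $0$ otherwise.

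*Proof of Theorem A.1.* Define
$$\psi_j=\exp\big(\mathrm i(\vartheta_j-(A\sin\vartheta)_j)\big),\qquad a_j=w_j\exp\big(2\pi\mathrm i(\langle g_j,x\rangle+b_j)+\mathrm i\varphi_j\big).$$
Then $\|a\|=1$ and $F=\operatorname{Re}\sum_ja_j$. For the vector $z$ of step 2, $f_w(x+z)=\operatorname{Re}\sum_ja_j\psi_j$. We first analyze $\psi$ as if $\vartheta$ were uniform on the torus, and then pass to its true law.

*The means.* Write $\mathsf J_n(t)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i(n\theta-t\sin\theta)}d\theta$ for the Bessel functions. For uniform $\vartheta$,
$$p_j:=\mathbb E\psi_j=\mathsf J_1(A_{jj})\prod_{l\ne j}\mathsf J_0(A_{jl}).$$
Let $\bar p=\mathsf J_1(\eta k)e^{-\tau^2/4}$, and note that $\bar p\ge\eta k/3$. We use the bounds $|\mathsf J_0|\le1$, $|\mathsf J_1'|\le1$, $|\mathsf J_1(t)|\le|t|/2$ and $|\mathsf J_0(t)-e^{-t^2/4}|\le Ct^4$. They give
$$|p_j-\bar p|\le|A_{jj}-\eta k|+\eta k\Big(\Big|\sum_{l\ne j}A_{jl}^2-\tau^2\Big|+C\sum_{l\ne j}A_{jl}^4\Big).$$

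Over the choice of $H$, we have $A_{jj}=\eta\chi_k^2$ and $\sum_{l\ne j}A_{jl}^2=\tau^2(\chi_k^2/k)(\chi_{m-1}^2/m)$, with independent chi-square factors. Also $\|\chi_N^2/N-1\|_{L^q}\le C\sqrt{q/N}$ for $q\le N$, and $\|A_{jl}\|_{L^{4q}}\le C\eta\sqrt{qk}\le C/\sqrt m$ for $l\neq j$. Therefore
$$\|p_j-\bar p\|_{L^q}\le C\eta k\sqrt{q/k}\le C/\sqrt m.$$
By Minkowski's and Markov's inequalities, except with probability $e^{-q}$,
$$\sum_j(p_j-\bar p)^2\le C.\tag{6}$$

*Regularity of $H$.* Let $L$ be the least even integer at least $\log m$. Then $qL\log m\le k/64$. Apply Fact 3.1 to $H$, to each row, and to each of the at most $m^{qL}$ sets of $qL$ rows, in the last case with $t=\sqrt k/4$. Except with probability $e^{-\Omega(k)}$,
$$\|H\|\le3\sqrt m,\qquad\|h_j\|\le2\sqrt k,\qquad\|H^\top v\|^2\ge k\|v\|^2/4\ \text{ for all $qL$-sparse }v.\tag{7}$$
Fix $H$ satisfying (6) and (7). Then every row and column of $A$ has norm at most $6\tau$, and $\|A\|\max_j|p_j|\le18\tau^2$.

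*Fluctuations for uniform phases.* For $a\in\mathbb C^m$, let $Y_a=\sum_ja_j(\psi_j-p_j)$. Let $K=\sup_{\|a\|\le1}\|Y_a\|_{L^q}$, which is finite.

The Maurey–Pisier inequality [Pis86] states that $\|U-\mathbb EU\|_{L^q}\le\frac\pi2\sqrt q\,\big\|\|\nabla U\|\big\|_{L^q}$ for a real Lipschitz function $U$ of a standard Gaussian vector. A uniform phase is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian. So the inequality holds on the torus with $4$ in place of $\pi/2$.

Let $\|a\|\le1$, and let $\circ$ denote the coordinatewise product. The real and imaginary parts of $Y_a$ each have gradient of norm at most
$$1+\|A(a\circ\psi)\|\le1+18\tau^2+\|A(a\circ(\psi-\mathbb E\psi))\|.$$
Coordinate $l$ of the last vector is $Y_{a'}$, where $a'_j=A_{lj}a_j$. By Minkowski's inequality, the norm of that vector has $L^q$ norm at most $K(\sum_{l,j}A_{lj}^2|a_j|^2)^{1/2}\le6\tau K$. Hence
$$K\le8\sqrt q\,(1+18\tau^2+6\tau K).$$
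Since $48\tau\sqrt q<1/2$, it follows that $K\le17\sqrt q$.

*Passing to the true phases.* By (7), the Fourier coefficient of the true law of $\vartheta$ at a $qL$-sparse $v\in\mathbb Z^m$ has modulus
$$\exp\big(-8\log m\,\|H^\top v\|^2/k\big)\le m^{-2\|v\|^2}.$$
These bounds sum over $\mathbb Z^m$ to at most $(1+3m^{-2})^m\le2$. Every Fourier coefficient of a nonnegative function is bounded in modulus by its mean. So for each nonnegative trigonometric polynomial $U$ of total degree at most $qL$,
$$\mathbb E_{\rm true}U\le2\,\mathbb E_{\rm uniform}U.\tag{8}$$

Obtain $\tilde Y_a$ from $Y_a$ by replacing each $e^{-\mathrm i(A\sin\vartheta)_j}$ with its Taylor polynomial of degree $L-1$. Then
$$|Y_a-\tilde Y_a|\le R:=\sum_j|a_j|\,(A\sin\vartheta)_j^L/L!.$$
For uniform phases, Khintchine's inequality gives
$$\|R\|_{L^q}\le\sqrt m\,(6\tau\sqrt{qL})^L/L!\le\sqrt m\,e^{-L}\le1.$$
Apply (8) to $|\tilde Y_a|^q$ and to $R^q$. Under the true law,
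$$\|Y_a\|_{L^q}\le2^{1/q}(17\sqrt q+2)\le27\sqrt q .$$

*Conclusion.* By Markov's inequality and (6), except with probability $e^{-q}$,
$$|f_w(x+z)-\bar pF|\le C\sqrt q,$$
where $C$ does not depend on $c_2$. If $|F|\ge\mu\sqrt m$, then
$$\bar p|F|\ge\frac{\mu\sqrt k}{300\sqrt q}\ge\frac{\sqrt q}{300c_2}.$$
For small $c_2$, the score $f_w(x+z)$ therefore has the sign of $F$.

It remains to check that step 3 rarely discards $z$. We have $\|y_0\|\le8\sqrt{\log m}$ except with probability $e^{-\Omega(k)}$. For uniform phases, Khintchine's and Minkowski's inequalities bound the $L^q$ norm of $\eta\|H^\top\sin\vartheta\|$ by $\eta\sqrt q\,\|H\|_{\rm Frob}\le0.02$. By (8) and Markov's inequality, this quantity exceeds $1$ with probability at most $e^{-q}$ under the true law. Outside these events,
$$\|z\|\le(8\sqrt{\log m}+1)/2\pi\le2\sqrt{\log m}.$$
The failure probabilities sum to $O(e^{-q})$, which is at most $Ce^{-c\mu\sqrt k}$. ∎
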